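# Residual Covariance for Co-Training: Efficient Learning without Independence and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training uses unlabeled examples with two views to reduce the number of labels needed for classification. Known polynomial-time guarantees for linear separators require the views to be independent given the label, or to contain an independent component. We show that a condition on second moments suffices. We measure dependence by the residual covariance $\delta$, the norm of the cross-covariance that remains after conditioning on the label. It can vanish even when each view determines the other. For every distribution on the unit ball with margin $\gamma$ and $\delta\lesssim\epsilon\gamma^2$, we give a polynomial-time algorithm that reaches error $\epsilon$ from $\tilde O(\epsilon^{-2}\gamma^{-3})$ unlabeled pairs and $O(\epsilon^{-1}\log\frac1{\epsilon\gamma})$ labels, in any dimension. The guarantee extends to nonseparable data, and one label suffices for centered separable data. We also prove information-theoretic lower bounds. The tolerance $\epsilon\gamma^2$ is optimal, the number of unlabeled pairs is optimal up to a logarithm, and the number of labels is optimal for small margins.

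## 1 Introduction

Labels are often much more expensive than examples, and many examples come with two views, such as an image and its caption or two augmentations of one input. Co-training (Blum and Mitchell, 1998) exploits this structure. When the views are independent given the label, linear separators can be learned in polynomial time from unlabeled pairs and a single labeled example (Balcan and Blum, 2010). Because independence is a severe requirement, Blum and Balcan (2007) asked whether it can be weakened while keeping an efficient algorithm for this class.

Two lines of work bear on this problem. The first relaxes independence to a connectivity condition. Expansion suffices if one can learn from positive examples alone (Balcan et al., 2004), but linear separators admit no such learner in general. Blum and Mansour (2017) gave the first efficient algorithm for linear separators beyond independence. It assumes weak dependence, a homogeneous separator, an inverse-polynomial margin, and a distribution centered at the origin.

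The second line uses moment conditions and canonical correlation analysis (CCA). It recovers clusters when they are log-concave and their means are several standard deviations apart (Chaudhuri et al., 2009), or it competes with least-squares predictors (Foster et al., 2008; Lee et al., 2021). Neither guarantee learns a general linear separator, since the least-squares classifier can have constant error on separable data. This leaves **three questions**:

1. *Can linear separators be co-trained efficiently under a second-moment condition alone, with arbitrary class distributions?*
2. *How much correlation between the views can be tolerated?*
3. *How many unlabeled pairs and labels are then needed?*

We resolve these questions for separators with a margin. Classification error is not a function of second moments, but there is a convex surrogate for it that depends on the labels only through the vector $\mathbb E[yx_1]$. Uncorrelated views confine this vector to a plane that can be found without labels. We can therefore solve the supervised problem for every candidate in a net of that plane, and spend labels only on choosing among the solutions.

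That $\mathbb E[yx_1]$ determines a linear separator goes back to Chow (1961); see De et al. (2014) for algorithms. Its role as a sufficient statistic for convex losses is due to Quadrianto et al. (2009) and Patrini et al. (2016), and our surrogate is the double hinge loss of du Plessis et al. (2015). Steinhardt and Liang (2016) train from moments using three conditionally independent views. We use two views and no independence.

Our contributions are the following.

- We give a polynomial-time co-training algorithm whose only restriction on the dependence between views is $\delta\lesssim\epsilon\gamma^2$. It needs no centering and allows nonseparable data.
- We show that $\tilde O(\epsilon^{-2}\gamma^{-3})$ unlabeled pairs suffice. Estimating the cross-covariance directly gives $\epsilon^{-2}\gamma^{-4}$.
- We prove lower bounds for the correlation, the unlabeled sample and the labeled sample. They hold against computationally unbounded learners.

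## 2 Preliminaries

**Notation.** An example is a triple $(x_1,x_2,y)$, where $x_1,x_2\in\mathbb R^d$ have norm at most one and $y\in\{\pm1\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants. Let $\pi_{\min}>0$ be the smaller class probability, and set
$$\nu=\operatorname{Var}(y)\ge2\pi_{\min},\qquad a_i=\tfrac12\big(\mathbb E[x_i\mid y=1]-\mathbb E[x_i\mid y=-1]\big).$$
Throughout, $\epsilon,\gamma\in(0,1/2]$ are given to the learner and $\eta=\epsilon\gamma/100$.

**Co-Training.** The learner receives $N$ unlabeled pairs and $n$ labeled examples, all independent. It returns a classifier $h$, whose error is $\operatorname{err}(h)=\mathbb P[h(x_1)\ne y]$. Exchanging the views gives a classifier for $x_2$.

**Margin.** The hinge loss of view $i$ at margin $\gamma$ is
$$L_i=\min_{\|w\|\le1}\mathbb E\big(1-y\,w^\top x_i/\gamma\big)_+,\qquad L=\max\{L_1,L_2\}.$$
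Thus $L=0$ means that both views are separable with margin $\gamma$. Separators with a bias are covered by appending a constant coordinate and rescaling, which changes the parameters by constant factors.

**Double Hinge Risk.** Let $\ell(z)=\max\{\gamma,|z|\}-z$. Checking the cases $z\ge\gamma$, $|z|\le\gamma$ and $z\le-\gamma$ gives
$$\gamma\,\mathbb I(z\le0)\le\ell(z)\le2(\gamma-z)_+.\tag{1}$$
With $G(u)=\mathbb E\max\{\gamma,|u^\top x_1|\}$ and the *Chow vector* $q=\mathbb E[yx_1]$, the risk is
$$R(u)=\mathbb E\,\ell(y\,u^\top x_1)=G(u)-u^\top q.\tag{2}$$
The function $G$ does not involve the labels.

## 3 Residual Covariance for Co-Training

In this section, we define the residual covariance, compare it with earlier assumptions, and state the learning guarantees. All proofs are in Appendix A.

### 3.1 Residual Covariance

**Definition 1 (Residual Covariance).** Let $\Gamma=\mathbb E_y[\operatorname{Cov}(x_1,x_2\mid y)]$. The residual covariance is $\delta=\|\Gamma\|$.

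Since $\mathbb E[x_i\mid y]$ equals $ya_i$ plus a constant, the law of total covariance gives
$$\operatorname{Cov}(x_1,x_2)=\nu a_1a_2^\top+\Gamma,\qquad q=\nu a_1+\mathbb E[y]\,\mathbb E[x_1].\tag{3}$$

**Relation to Earlier Assumptions.**

(i) *Independence given the label* (Blum and Mitchell, 1998) implies $\delta=0$. So does *uncorrelatedness given the label* (Chaudhuri et al., 2009).

(ii) If the *maximal correlation* of the views within each class is at most $\rho_{\max}$, then $\delta\le\rho_{\max}$, because unit linear functionals have variance at most one.

(iii) Under *weak dependence* (Blum and Mansour, 2017), each class-conditional law is at least $\lambda$ times the product of its marginals. The normalized remainder has the same marginals, so $\delta\le1-\lambda$.

(iv) Writing $\Gamma=\mathbb E[x_1(x_2-\mathbb E[x_2\mid y])^\top]$ gives $\delta\le\mathbb E\|\mathbb E[x_2\mid x_1,y]-\mathbb E[x_2\mid y]\|$. For representations of label-preserving positive pairs with equal marginals, this is at most the *internal discrepancy* of Wang et al. (2026).

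The condition $\delta=0$ imposes no connectivity on the pairs.

**Example 2.** Let $Q\ge5$ be odd, and let $t$ be uniform on $\{2\pi j/Q:0\le j<Q\}$ and independent of $y$. Set
$$x_1=y(1,\cos t,\sin t)/\sqrt2,\qquad x_2=y(1,\cos2t,\sin2t)/\sqrt2.$$
Then $\delta=0$, although the support of the pairs is a perfect matching. Expansion and weak dependence fail for every positive parameter, and the maximal correlation is one.

### 3.2 Residual Covariance-Aware Learning Guarantee

The algorithm splits the unlabeled sample into four equal parts, one for each of its first four steps. We write $\widehat{\mathbb E}$ for the average over the current part. In Steps 2 and 3, examples are taken two at a time and replaced by their difference divided by $\sqrt2$. The resulting pairs $(x_1',x_2')$ satisfy $\|x_i'\|\le\sqrt2$ and $\mathbb E[x_i'x_j'^\top]=\operatorname{Cov}(x_i,x_j)$.

**Algorithm 1.**

1. Set $\widehat A_i=\widehat{\mathbb E}[x_ix_i^\top]+\gamma I$ for $i=1,2$.
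2. Set $\widehat K=\widehat A_1^{-1/2}\,\widehat{\mathbb E}[x_1'x_2'^\top]\,\widehat A_2^{-1/2}$. Let $\tilde v$ be a top right singular vector of $\widehat K$, and set $v=\widehat A_2^{-1/2}\tilde v$.
3. Set $\widehat b=\widehat{\mathbb E}[(v^\top x_2')\,x_1']$.
4. Set $\widehat\mu=\widehat{\mathbb E}[x_1]$ and $\widehat G(u)=\widehat{\mathbb E}\max\{\gamma,|u^\top x_1|\}$. For each $q'$ in an $\eta$-net of the unit ball of $\operatorname{span}\{\widehat b,\widehat\mu\}$, find $u_{q'}$ minimizing $\widehat G(u)-u^\top q'$ over $\|u\|\le1$, up to additive error $\eta$.
5. Among the classifiers $\operatorname{sign}(u_{q'}^\top x_1)$ and the two constants, return one with the fewest mistakes on the labeled sample.

The net has $O(\eta^{-2})$ points, and each convex problem takes $O(\eta^{-2})$ projected subgradient steps. The running time is therefore polynomial in $d,N,n,1/\epsilon$ and $1/\gamma$.

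**Theorem 3 (Co-Training without Independence).** Suppose that
$$\delta\le c\,\epsilon\gamma^2,\qquad N\ge\frac{C\log(2/\gamma)}{\epsilon^2\gamma^3},\qquad n\ge\frac C\epsilon\log\frac1{\epsilon\gamma}.$$
Then, with probability at least $0.9$, Algorithm 1 returns $h$ with $\operatorname{err}(h)\le4L+\epsilon$.

**Remark.** Neither sample size depends on the dimension, and the label need not be a function of either view. The exponent three comes from separating Steps 2 and 3. Regularized CCA only has to locate one informative direction in the second view, up to a constant angle. The accurate estimate in Step 3 is then the mean of a vector with bounded variance.

Under the centering and margin conditions of Blum and Mansour (2017), labels are needed only to name the classes.

**Theorem 4 (One Label).** Suppose that $\mathbb E[x_1]=0$ and $L=0$, with $\delta$ and $N$ as in Theorem 3. A polynomial-time algorithm that uses no labels returns, with probability at least $0.9$, a classifier $h$ with $\min\{\operatorname{err}(h),\operatorname{err}(-h)\}\le\epsilon$. One labeled example then selects the correct sign with probability at least $1-\epsilon$.

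### 3.3 Extension to Shared Factors

The views may also be strongly correlated through a few unobserved factors, such as subclasses. Let $H\in\mathbb R^r$ be a square-integrable random vector whose first coordinate is $y$. Write the least-squares regressions on $H$ as
$$x_i=\mathbb E[x_i]+B_i(H-\mathbb EH)+\xi_i,\qquad\operatorname{Cov}(\xi_i,H)=0.$$

**Proposition 5.** Suppose that the $r$-th singular value of $B_2$ is at least $s\in(0,1]$ and that $\|\operatorname{Cov}(\xi_1,\xi_2)\|\le c\,\epsilon\gamma s$. Given $r$ and $s$, one can reach error $4L_1+\epsilon$ with probability at least $0.9$, using $O((\epsilon\gamma s)^{-2})$ unlabeled pairs, $O(\frac r\epsilon\log\frac1{\epsilon\gamma})$ labels, and time $\operatorname{poly}(d,1/s)\,(\epsilon\gamma)^{-O(r)}$.

## 4 On the Optimality of the Guarantee

When $L=0$, the Perceptron reaches error $\epsilon$ from $O(1/(\epsilon\gamma^2))$ labels without using the second view. We show that a learner with fewer labels needs each of the three conditions in Theorem 3.

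**Theorem 6 (Lower Bounds).** Let $\epsilon,\gamma\le c$, and fix any learner that uses $N$ unlabeled pairs and $n$ labels. In each case below, there is a distribution with $L=0$ in dimension $O(\gamma^{-2})$ on which its error exceeds $\epsilon$ with probability at least $1/4$.

(i) *Correlation.* If $n\le c/(\epsilon\gamma^2)$ and $N$ is arbitrary, the distribution can be chosen with $\delta\le C\epsilon\gamma^2$.

(ii) *Unlabeled pairs.* If $n\le c/(\epsilon\gamma^2)$ and $N\le c/(\epsilon^2\gamma^3)$, it can be chosen with $\delta\le C\epsilon^2\gamma^2$. If also $\epsilon\le\sqrt\gamma$, it can be chosen with $\delta=0$.

(iii) *Labels.* If $\gamma\le\epsilon^4$, $n\le c\log(1/\gamma)/\epsilon$ and $N$ is arbitrary, it can be chosen with $\delta=0$.

The distributions in (i) and (ii) are centered.

**Remark.** Part (i) shows that unlimited computation improves the tolerance $\epsilon\gamma^2$ by at most a constant. For small $\epsilon$, the distributions in (ii) satisfy the hypothesis of Theorem 3. Hence the unlabeled sample size in Theorems 3 and 4 is optimal up to the factor $\log(2/\gamma)$. Part (iii) matches the label bound when $\gamma\le\epsilon^4$, and shows that centering cannot be dropped from Theorem 4.

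## 5 Conclusion

Efficient co-training of linear separators with a margin does not require independence or connectivity between the views. It is enough that their residual covariance is of order $\epsilon\gamma^2$, and no learner with few labels can tolerate more in general. Our condition is incomparable with weak dependence for small $\lambda$, and we use a margin, which Balcan and Blum (2010) do not need under full independence. We leave open the logarithmic gap in the unlabeled sample size and the exponential dependence on $r$ in Proposition 5.

## Appendix A. Proofs

### A.1 Auxiliary Results

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $S_j$ be independent centered matrices with $\|S_j\|\le B$. Let $V_1\succeq\sum_j\mathbb ES_jS_j^\top$ and $V_2\succeq\sum_j\mathbb ES_j^\top S_j$, and put $\omega=\max_i\|V_i\|$. Then, for $t\ge\sqrt\omega+B/3$,
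$$\mathbb P\Big[\Big\|\sum_jS_j\Big\|\ge t\Big]\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{\omega}\exp\Big(\frac{-t^2/2}{\omega+Bt/3}\Big).$$

**Lemma 7.** Let $Z$ be a random matrix of rank at most one with $\|Z\|\le2/\gamma$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le4/\gamma$. If $N\ge\log(2/\gamma)/\gamma$, then with probability at least $0.99$ the average of $N$ independent copies of $Z$ is within $C\sqrt{\log(2/\gamma)/(\gamma N)}$ of $\mathbb EZ$.

*Proof.* Take $S_j=(Z_j-\mathbb EZ)/N$ and $B=4/(\gamma N)$. Take $V_1=\mathbb EZZ^\top/N$ and $V_2=\mathbb EZ^\top Z/N$, and raise the top eigenvalue of $V_1$ to $\omega=4/(\gamma N)$. Since $\|Z\|_F\le2/\gamma$, the trace ratio is at most $3/\gamma$. The inequality above gives the claim. ∎

The next lemma shows that a margin of $\gamma$ yields a signal of order $\sqrt\gamma$ after whitening.

**Lemma 8.** Let $A_i=\mathbb E[x_ix_i^\top]+\gamma I$. If $L_i\le\pi_{\min}/2$, then $a_i^\top A_i^{-1}a_i\ge\gamma/10$.

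*Proof.* Let $w$ attain $L_i$, and put $z=y\,w^\top x_i\in[-1,1]$. In each class, $\mathbb E[(\gamma-z)_+\mid y]\le\gamma L_i/\pi_{\min}\le\gamma/2$, so $\mathbb E[z\mid y]\ge\gamma/2$. The number $\alpha=w^\top a_i$ is the unweighted average of these two conditional means. Hence $\alpha\ge\gamma/2$ and $\mathbb Ez\le2\alpha$. Using $|z|\le z+2(\gamma-z)_+$ and $L_i\le1/4$, we get
$$w^\top A_iw\le\mathbb E|z|+\gamma\le2\alpha+\gamma/2+\gamma\le5\alpha.$$
By Cauchy–Schwarz, $a_i^\top A_i^{-1}a_i\ge\alpha^2/(w^\top A_iw)\ge\alpha/5\ge\gamma/10$. ∎

**Lemma 9.** Let $\delta$ and $N$ be as in Theorem 3, and suppose that $L\le\pi_{\min}/2$. With probability at least $0.96$, both statements below hold.

(a) If $\|\widehat K\|<5\eta/4$, then $\pi_{\min}\le\epsilon/4$.

(b) If $\|\widehat K\|\ge5\eta/4$, then $\nu a_1$ is within distance $\eta$ of $\operatorname{span}\{\widehat b\}$.

*Proof.* *Step 1.* Apply Lemma 7 to $Z=A_i^{-1/2}x_ix_i^\top A_i^{-1/2}$, which satisfies $\|Z\|\le1/\gamma$ and $\mathbb EZ^2\preceq I/\gamma$. With probability at least $0.98$, we get $A_i/2\preceq\widehat A_i\preceq2A_i$ for both views. Condition on such $\widehat A_1,\widehat A_2$, and set
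$$\tilde a_i=\widehat A_i^{-1/2}a_i,\qquad K_0=\nu\tilde a_1\tilde a_2^\top.$$
Lemma 8 gives
$$\|\tilde a_i\|^2\ge\gamma/20,\qquad\|K_0\|\ge\pi_{\min}\gamma/10.\tag{4}$$

*Step 2.* Let $Z=\widehat A_1^{-1/2}x_1'x_2'^\top\widehat A_2^{-1/2}$. Since $\widehat A_i\succeq\gamma I$, we have $\|Z\|\le2/\gamma$ and
$$\mathbb EZZ^\top\preceq\tfrac2\gamma\widehat A_1^{-1/2}\operatorname{Cov}(x_1)\widehat A_1^{-1/2}\preceq\tfrac4\gamma I.$$
The same bound holds for $\mathbb EZ^\top Z$. By (3), $\|\mathbb EZ-K_0\|\le\delta/\gamma$. Lemma 7 therefore gives, with probability at least $0.99$,
$$\|\widehat K-K_0\|\le\frac\delta\gamma+C\sqrt{\frac{\log(2/\gamma)}{\gamma N}}\le\frac\eta4.$$
In case (a), $\|K_0\|<3\eta/2$, so (4) gives $\pi_{\min}<15\eta/\gamma\le\epsilon/4$.

In case (b), $\|K_0\|\ge\eta$. Since $K_0$ has rank one, the second singular value of $\widehat K$ is at most $\eta/4$. Thus
$$\|K_0\|\sin\angle(\tilde a_2,\tilde v)=\|K_0(I-\tilde v\tilde v^\top)\|\le\|\widehat K(I-\tilde v\tilde v^\top)\|+\eta/4\le\eta/2.$$
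The sine is at most $1/2$. Hence $\beta=v^\top a_2=\tilde v^\top\tilde a_2$ satisfies $|\beta|\ge\frac{\sqrt3}2\|\tilde a_2\|\ge\sqrt\gamma/6$.

*Step 3.* Condition on $v$. We have $\|v\|\le\gamma^{-1/2}$ and $v^\top\operatorname{Cov}(x_2)v\le2v^\top\widehat A_2v=2$. By (3), $\mathbb E\widehat b=\beta\nu a_1+\Gamma v$. Moreover, $\mathbb E\|(v^\top x_2')x_1'\|^2\le4$. Chebyshev's inequality gives $\|\widehat b-\mathbb E\widehat b\|\le C/\sqrt N$ with probability at least $0.99$. In case (b), it follows that
$$\|\widehat b/\beta-\nu a_1\|\le\frac{6\delta}\gamma+\frac{6C}{\sqrt{\gamma N}}\le\eta.\qquad∎$$

### A.2 Proof of Theorem 3

The map $t\mapsto\max\{\gamma,|t|\}-\gamma$ is $1$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991) give $\mathbb E\sup_{\|u\|\le1}|\widehat G(u)-G(u)|\le C/\sqrt N$. Also $\mathbb E\|\widehat\mu-\mathbb Ex_1\|\le C/\sqrt N$. By Markov's inequality, with probability at least $0.98$,
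$$\sup_{\|u\|\le1}|\widehat G(u)-G(u)|\le\eta,\qquad\|\widehat\mu-\mathbb Ex_1\|\le\eta.\tag{5}$$

We claim that the list in Step 5 contains a classifier with error at most $2L+\epsilon/4$. If $\pi_{\min}\le\max\{2L,\epsilon/4\}$, a constant classifier does.

Otherwise, Lemma 9 applies and case (a) is excluded. By case (b), (3) and (5), the vector $q$ is within $2\eta$ of $\operatorname{span}\{\widehat b,\widehat\mu\}$. Its projection onto this span has norm at most one, so some net point satisfies $\|q'-q\|\le3\eta$. By (2), the objective $\widehat G(u)-u^\top q'$ is then within $4\eta$ of $R(u)$ on the unit ball. Using (1),
$$\gamma\operatorname{err}\big(\operatorname{sign}(u_{q'}^\top x_1)\big)\le R(u_{q'})\le\min_{\|u\|\le1}R(u)+9\eta\le2\gamma L_1+9\eta.\tag{6}$$
This proves the claim.

The list has $O(\eta^{-2})$ members and is independent of the labeled sample. By Bernstein's inequality and a union bound, with probability at least $0.99$, every member $h$ has empirical error within $\operatorname{err}(h)/3+\epsilon/6$ of $\operatorname{err}(h)$. The selected classifier therefore has error at most $2(2L+\epsilon/4)+\epsilon/2=4L+\epsilon$. The failure probabilities sum to less than $0.1$. ∎

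### A.3 Proof of Theorem 4

Compute $\widehat K$, $\widehat b$ and $\widehat G$ as in Algorithm 1, and work on the events of Lemma 9 and (5). If $\|\widehat K\|<5\eta/4$, return a constant, which suffices by Lemma 9(a).

Otherwise, $q=\nu a_1$ is within $\eta$ of $\operatorname{span}\{\widehat b\}$. The margin gives $\|q\|\ge\gamma>\eta$, so $\bar b=\widehat b/\|\widehat b\|$ is well defined. For $t=0,\eta,2\eta,\ldots$, up to $1+\eta$, compute an $\eta$-approximate minimizer $u_t$ of $\widehat G(u)-t\,u^\top\bar b$ on the unit ball. Stop at the first $t$ whose objective value is at most $4\eta$, and return $\operatorname{sign}(u_t^\top x_1)$.

Replacing $y$ by $-y$ changes neither the algorithm nor the conclusion, so assume $q^\top\bar b\ge0$. Some grid point $t'$ then satisfies $\|t'\bar b-q\|\le2\eta$. Since $\min R=0$, the minimum of the objective at $t'$ is at most $3\eta$. The algorithm therefore stops at some $t\le t'$.

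Since $\widehat G\ge\gamma>4\eta$, the stopping rule forces $u_t^\top\bar b>0$. Hence
$$R(u_t)\le\widehat G(u_t)-t'u_t^\top\bar b+3\eta\le\widehat G(u_t)-t\,u_t^\top\bar b+3\eta\le7\eta.$$
By (1), the error is at most $7\eta/\gamma\le\epsilon$. The better of $h$ and $-h$ agrees with a fresh label with probability at least $1-\epsilon$. ∎

### A.4 Proof of Proposition 5

The matrix $K_0=B_1\operatorname{Cov}(H)B_2^\top$ has rank at most $r$, and $\operatorname{Cov}(x_1,x_2)=K_0+\operatorname{Cov}(\xi_1,\xi_2)$. Let $\widehat K=\widehat{\mathbb E}[x_1'x_2'^\top]$. Chebyshev's inequality in Frobenius norm gives $\|\widehat K-K_0\|\le\eta s/2$ with probability at least $0.99$. Let $\Pi$ project onto the top $r$ left singular vectors of $\widehat K$. As in Lemma 9, $\|(I-\Pi)K_0\|\le\eta s$.

There is a vector $v$ with $B_2^\top v=e_1$ and $\|v\|\le1/s$. It satisfies $K_0v=\operatorname{Cov}(x_1,y)=\nu a_1$, so $\|(I-\Pi)\nu a_1\|\le\eta$. Run Steps 4 and 5 on the span of $\widehat\mu$ and the range of $\Pi$, using a net of $(C/\eta)^{r+1}$ points. Inequality (6) and the selection argument apply unchanged. ∎

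### A.5 Proof of Theorem 6

Put $p=32\epsilon$. We use the following form of Assouad's argument.

**Lemma 10.** Consider distributions indexed by $\sigma\in\{\pm1\}^m$. Suppose there are fixed distinct pairs $\omega_1,\ldots,\omega_m$ such that $\omega_j$ has mass $p/(2m)$ and label $\sigma_j$. Suppose also that flipping any one coordinate of $\sigma$ changes the law of the learner's data by at most $1/4$ in total variation. Then, for some $\sigma$, the error exceeds $\epsilon$ with probability at least $1/4$.

*Proof.* Draw $\sigma$ uniformly. Each $\omega_j$ is misclassified with probability at least $(1-1/4)/2=3/8$. The misclassified fraction is therefore at least $1/8$ with probability at least $2/7$. On this event the error is at least $p/16>\epsilon$. ∎

#### A.5.1 Parts (i) and (ii)

**Construction.** Let $m=\lfloor1/(4\gamma^2)\rfloor$ and $g=m^{-1/2}\in[2\gamma,3\gamma]$. We may assume $g\le1/4$ and $p\le1/200$. Let $U$ equal $1$ with probability $g$ and $2g$ otherwise, and put $S=\mathbb I(U=1)-g$. Then
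$$\bar u:=\mathbb EU\le3g,\qquad\mathbb ES=0,\qquad\mathbb ES^2\le g,\qquad\kappa:=\mathbb E[US]=g(1-g)(1-2g)\ge3g/8.$$

Draw $(U_i,T_i,J_i)_{i=1,2}$ from a mixture of three types.

- *Type 1, with probability $p$.* Set $U_1=U_2=0$ and $T_1=T_2=1$. Let $J_1=J_2$ be uniform on $[m]$.
- *Type 2, with probability $p$.* Let $U_1,U_2$ be independent copies of $U$. Independently, let $T_1=-T_2$ be a uniform sign and let $J_1=J_2$ be uniform.
- *Type 3, with probability $1-2p$.* Relative to independent copies of $U$, uniform signs and uniform indices, use the density
$$1+\theta_0S_1S_2+\theta_1(T_1S_2+T_2S_1)+\theta_2T_1T_2.$$

Here $\theta_1\in\{0,\theta_1^*\}$ and $\theta_2\in\{0,\theta_2^*\}$, with
$$\theta_0=-\frac{p(1-p)\bar u^2}{(1-2p)\kappa^2},\qquad\theta_1^*=\frac{p(1-p)\bar u}{(1-2p)\kappa},\qquad\theta_2^*=\frac{p^2}{1-2p}.$$
We have $|\theta_0|\le65p$, $\theta_1^*\le9p$ and $\theta_2^*\le2p^2$. The density is thus at least $1/2$, and it integrates to one.

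Let $y$ be an independent uniform sign. In $\mathbb R^{m+1}$, with basis $e_0,\ldots,e_m$, set
$$x_i=y\,\big(U_ie_0+T_i\sigma_{J_i}e_{J_i}\big)/\sqrt2.$$
The views are centered and have norm at most one. Identify $\sigma$ with $\sum_j\sigma_je_j$. The unit vector $w=(e_0+g\sigma)/\sqrt2$ satisfies $y\,w^\top x_i=(U_i+gT_i)/2\ge g/2\ge\gamma$, so $L=0$.

**Residual covariance.** We have $\sqrt2\,\mathbb E[yx_i]=(1-p)\bar ue_0+p\sigma/m$. The matrix $2\Gamma$ has the following blocks.

- Its $(0,0)$ entry is $p(1-p)\bar u^2+(1-2p)\theta_0\kappa^2=0$.
- Its $(j,0)$ and $(0,j)$ entries are $\big[(1-2p)\theta_1\kappa-p(1-p)\bar u\big]\sigma_j/m$.
- In the remaining block, Types 1 and 2 contribute $pI/m$ and $-pI/m$, which cancel. What is left is $\big[(1-2p)\theta_2-p^2\big]\sigma\sigma^\top/m^2$.

Since $\|\sigma/m\|=g$, we obtain
$$\delta\le\begin{cases}2pg^2,&(\theta_1,\theta_2)=(0,0),\\ p^2g^2,&(\theta_1,\theta_2)=(\theta_1^*,0),\\0,&(\theta_1,\theta_2)=(\theta_1^*,\theta_2^*).\end{cases}\tag{7}$$

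**Indistinguishability.** The pair $\omega_j=(e_j,e_j)/\sqrt2$ has mass $p/(2m)$ and label $\sigma_j$. Reveal to the learner the type of every example. For Types 2 and 3, also reveal $y$, $U_i$, $J_i$ and $T_i\sigma_{J_i}$.

The laws of Type 2 examples and of unlabeled Type 1 examples do not depend on $\sigma$. A labeled Type 1 example depends on $\sigma_j$ only if $J_1=j$, and such an example appears with probability at most $np/m$.

For Type 3, flipping $\sigma_j$ changes the density of the revealed variables only if $j\in\{J_1,J_2\}$, which has probability at most $2/m$. The change is at most $2\theta_1(|S_1|+|S_2|)+2\theta_2$. Since the density is at least $1/2$, the $\chi^2$-divergence per example is at most
$$\Delta=48g^2\,(2\theta_1^2g+\theta_2^2).$$
By Pinsker's inequality, flipping $\sigma_j$ changes the law of the data in total variation by at most
$$np/m+\sqrt{(N+n)\Delta/2}.\tag{8}$$

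The first term is at most $1/8$ when $n\le c/(\epsilon\gamma^2)$. For part (i), take the first line of (7), where $\Delta=0$. For part (ii), take the second line, or the third if $\epsilon\le\sqrt\gamma$. In both cases $\Delta\le C\epsilon^2\gamma^3$, so the second term of (8) is at most $1/8$. Lemma 10 completes the proof. ∎

#### A.5.2 Part (iii)

We construct one unlabeled distribution with $2^k$ labelings, each of which is separable and has $\delta=0$.

**Labelings.** Let $k$ be the largest integer with $2^{-19k}/8\ge\gamma$, so that $k=\Theta(\log(1/\gamma))$. Put $M=2^k$ and $\rho=M^{-8}$. We may assume that $p$ and $1/M$ are smaller than any fixed constant.

Consider a probability space $(\Omega,P)$ consisting of cells $0,\ldots,M$ and rare points $r_j^\pm$ for $j\in[k]$. Each rare point has mass $p/(2k)$, and each inner cell $1,\ldots,M-1$ has mass $\rho$. The outer cells $0$ and $M$ share the remaining mass equally.

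Enumerate $\{\pm1\}^k$ as $\sigma^1,\ldots,\sigma^M$. For $i\in[M]$, define
$$F_i=\{i,\ldots,M\}\cup\{r_j^{\sigma^i_j}:j\in[k]\},\qquad y^i=2\,\mathbb I_{F_i}-1.$$
Set $F_0=\Omega$, $F_{M+1}=\emptyset$ and $\pi_i=P(F_i)$. For $i\in[M]$, we have $\pi_i=\frac12+(\frac{M+1}2-i)\rho$.

**Features.** Let $\psi(t)=\sqrt{t(1-t)}$. Define a function $\phi$, and a function $f_r$ for each rare point $r$, by their values on the cells:
$$\phi(l)=\frac{\psi(\pi_l)-\psi(\pi_{l+1})}{P(l)},\qquad f_r(l)=-\frac{P(r)}{P(l)}\big(\mathbb I(r\in F_l)-\mathbb I(r\in F_{l+1})\big).$$
On the rare points, let $\phi=0$ and let $f_r$ be the indicator of $r$. Telescoping gives, for $0\le i\le M$,
$$\mathbb E[\phi\,\mathbb I_{F_i}]=\psi(\pi_i),\qquad\mathbb E[f_r\mathbb I_{F_i}]=0.$$
Hence $X=(\phi,(M^{-5}f_r)_r)$ is centered, and $\operatorname{Cov}(X,y^i)=\sqrt{\operatorname{Var}(y^i)}\,e_1$. The within-class covariance
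$$W=\mathbb E\operatorname{Cov}(X\mid y^i)=\operatorname{Cov}(X)-e_1e_1^\top\succeq0$$
is therefore the same for every $i$.

We have $\phi(M)=-\phi(0)=1+O(p+M\rho)$, and $|\phi|\le2M\rho$ on the inner cells. Also $\sum_r|f_r|$ is at most $1/\rho$ on the inner cells and at most $1$ elsewhere. It follows that
$$\operatorname{tr}W\le O(p+M\rho)+M^{-10}(1+M/\rho)=O(p+1/M).$$

Write $W=\sum_a\lambda_au_au_a^\top$ in an orthonormal basis. On the outer cells, let $\xi=\sum_a\pm\sqrt{\lambda_a/P(\{0,M\})}\,u_a$ with independent uniform signs. Elsewhere, let $\xi=0$. Then $\xi$ has conditional mean zero at every point of $\Omega$, with $\mathbb E\xi\xi^\top=W$ and $\|\xi\|\le1/8$. Define
$$x_1=\frac{(1,X+\xi)}{2M^3},\qquad x_2=\frac{(1,X-\xi)}{2M^3}.$$
Both views have norm at most one, and their joint law does not depend on $i$. For every labeling, the only possibly nonzero block of $\Gamma$ is proportional to $W-\mathbb E\xi\xi^\top=0$.

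**Margin.** Let $\vartheta_i=\psi'(\pi_i)$, so that $|\vartheta_i|\le2M\rho$. Consider the score
$$t_i=\phi-\vartheta_i+\sum_r\Big(\vartheta_i+\frac{\rho^2}2y^i(r)\Big)f_r.$$
It is linear in $(1,X)$. Its coefficients on the coordinates $M^{-5}f_r$ are at most $3M^{-2}$ in absolute value, so its coefficient vector has norm at most two. We check the three kinds of points.

- On rare points, $y^it_i=\rho^2/2$.
- On an inner cell $l$, the value $\phi(l)$ is the average of $\psi'$ over $[\pi_{l+1},\pi_l]$. Since $\psi''\le-2$, we get $y^i(\phi-\vartheta_i)\ge\rho$. Moreover, $\sum_rf_r(l)=0$, because $F_l$ and $F_{l+1}$ each contain $k$ rare points. Thus $y^it_i\ge\rho-\rho/2$.
- On the outer cells, $y^it_i\ge3/4$. Adding $\pm\xi$ changes the score by at most $1/4$.

Both views therefore have margin at least $\rho^2/(8M^3)=M^{-19}/8\ge\gamma$.

**Indistinguishability.** The point $r_j^+$ has mass $p/(2k)$ and label $\sigma_j$. Flipping $\sigma_j$ changes labels only on $r_j^\pm$ and the inner cells, whose total mass is at most $p/k+M^{-7}$. Since $\gamma\le\epsilon^4$ and $\epsilon$ is small,
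$$kM^{-7}\le M^{-6}\le C\gamma^{6/19}\le C\epsilon^{24/19}\le p.$$
The total variation distance is thus at most $2np/k$. This is at most $1/4$ when $n\le c\log(1/\gamma)/\epsilon$. Lemma 10 with $m=k$ completes the proof. ∎
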